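# ON SHRINKAGE AND THE AMOUNT OF OVERFIT WHEN REGRESSION BOOSTING IS RUN FOREVER

Claude

*Autonomous unpublished manuscript*

When least squares boosting is run forever, its prediction error at the design points tends to $2\sigma^2$, twice the Bayes error, whatever the step size. Its error at a new continuous predictor of fixed dimension greater than one has not been known. We determine this error for the exact greedy algorithm when the base hypotheses are the indicators of all rectangles, the predictor is uniform on the square and the noise is Gaussian. With shrinkage factor $\nu\in(0,1]$, and with predictions truncated at a large constant level, the limit is $2\sigma^2/(2-\nu)$. Unmodified boosting therefore ties with the nearest neighbor rule. As $\nu$ tends to zero, boosting forever becomes consistent, although it still fits every noisy observation. We also find the training and prediction errors along the process, and show that the angular span on $m$ points is asymptotic to $2\log\log m/m$. The proof reads the boosting path backward in time as a code for the noise.

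*Key words and phrases.* Angular span, boosting, interpolation, matching pursuit, nearest neighbor rule, overfit, prediction error, shrinkage.

## 1. Introduction.

**1.1. Background and problems.** Least squares boosting, or matching pursuit [Mallat and Zhang (1993), Friedman (2001)], repeatedly finds the base hypothesis that best fits the residuals and adds a fraction $\nu$ of this fit to the prediction. Jiang (2002) measured the capacity of a base space by its *angular span* and showed that a positive span forces a perfect fit in the limit. At the design points the prediction error then tends to $2\sigma^2$, where $\sigma^2$ is the noise variance. For a random predictor on the line, with steps cut midway between observations, the limit is the nearest neighbor rule, whose error is again $2\sigma^2$ [Cover (1968)]. Neither conclusion depends on $\nu$.

Jiang (2002), Remark 5(d) and Section 8, left open the case of a continuous predictor of higher dimension, where a perfect fit no longer determines the prediction. Discussing AdaBoost, he suggested that the limit cannot do much better than the nearest neighbor rule. He also conjectured that shrinking the coefficients helps on noisy data. We study the regression form of these questions. *How much does boosting forever overfit between the data points, and how does the amount depend on the shrinkage?*

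Later consistency results rely on early stopping or on a penalty [Bühlmann and Yu (2003), Zhang and Yu (2005), Bartlett and Traskin (2007), Barron, Cohen, Dahmen and DeVore (2008)]. Wyner, Olson, Bleich and Mease (2017) argued from experiments that boosted trees interpolate harmlessly because they average themselves. Harmless interpolation has been proved for singular local averages [Belkin, Hsu and Mitra (2018)] and for certain linear models [Bartlett, Long, Lugosi and Tsigler (2020)]. It fails for the Laplace kernel in fixed dimension [Rakhlin and Zhai (2019)].

The closest work on boosting uses a growing number of Gaussian features. Liang and Sur (2022) found the error of the maximum margin classifier. Wang, Donhauser and Yang (2022) and Su, Li and Liu (2026) studied the interpolant of minimum $\ell_1$ norm, and the latter paper lists the extension to adaptively chosen trees as open. Tiomoko (2026) showed, in a proportional regime, that the learning rate scales the variance injected by a randomized base learner. These results do not cover a deterministic greedy learner on a fixed base space in fixed dimension.

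**1.2. Results and approaches.** Our base hypotheses are the indicators of the axis-parallel rectangles in the unit square, that is, the possible leaves of a regression tree. Suppose that the sample size is $m$ and the number of rounds is
$$t\sim\frac{s\,m}{2\nu(2-\nu)\log\log m}.$$
For a uniform predictor, Gaussian noise and a very mild condition on the signal, Theorems 1 and 2 give
$$\text{training error}\to\sigma^2e^{-s},\qquad \text{prediction error}\to\sigma^2+\frac{\nu}{2-\nu}\,\sigma^2(1-e^{-s}).$$
The second limit is for predictions truncated at a level $M$, with $m\to\infty$ and then $M\to\infty$. Boosting forever is included as $s=\infty$. For $\nu=1$ the nearest neighbor value $2\sigma^2$ is thus exactly right. Shrinkage alone, with no stopping, penalty or randomization, makes the overfit arbitrarily small.

The source of this behavior is that rectangles of a given small area come in about $\log m$ essentially different shapes. As in the discrepancy method of Roth (1954), different shapes give orthogonal functions after centering. A step of squared length $\nu^2\lambda^2$ lowers the residual sum of squares by $\nu(2-\nu)\lambda^2$. If the steps are orthogonal in the population, the ratio $\nu/(2-\nu)$ follows. The same ratio is familiar for the normalized LMS filter, whose directions are random [Slock (1993)]. The difficulty here is to prove that a deterministic greedy search almost never returns to the vicinity of an earlier rectangle.

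We prove this by coding. Venkataramanan, Sarkar and Tatikonda (2014) showed that a greedy encoder with a Gaussian dictionary attains the Gaussian rate–distortion bound. For $\nu<1$, simply listing the chosen rectangles is wasteful by the factor $1/\{\nu(2-\nu)\}$. We remove the waste by listing them backward in time, since a rectangle that has just been used is still unusually correlated with the residual. The resulting code is asymptotically optimal, and frequent returns would make it impossibly short. The comparison of code lengths with likelihoods is the standard one [Barron and Cover (1991)].

Section 2 studies the angular span and the geometry of the design. Section 3 contains the coding argument, and Section 4 derives the prediction error. Two approximation lemmas are proved in the Appendix.

## 2. Angular span for rectangles.

Let $X_i=(U_i,V_i)$, $i\le m$, be independent and uniform on $[0,1)^2$. A *rectangle* is a product of two half-open intervals. For a set $B$, let $|B|$ be its area, $\kappa(B)=m|B|$, and $K(B)$ the number of sample points in it. Integrals are over the square. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the unnormalized Euclidean ones on $\mathbb R^m$, and they act on functions through their sample values. Put
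$$\varphi_B=1_B/\sqrt{K(B)},\qquad \lambda(v)=\max_{B:\,K(B)\ge1}|\langle v,\varphi_B\rangle|.$$
The angular span of Jiang (2002) is $\operatorname{asp}=\inf_{v\ne0}\lambda(v)^2/\|v\|^2$. A rectangle can isolate any sample point, so $|v_i|\le\lambda(v)$.

Fix $\nu\in(0,1]$. Throughout, $m$ is large and
$$L=\log m,\qquad \ell=\log L,\qquad \eta=\ell^{-1/50},\qquad K_0=\ell/(\log\ell)^2 .$$
Let $N$ be the power of two in $[L^\eta,2L^\eta)$. Fixed powers of $N$ and $\ell$ are absorbed in factors $L^{C\eta}$. The positive constants $C,c$ do not depend on $m$ and may change from line to line. "W.h.p." means with probability tending to one.

A *grid interval of level $j$* is an interval $[a2^{-j},b2^{-j})\subset[0,1)$ with integers $a,b$ and $N\le b-a<2N$. Dyadic intervals are grid intervals. A *grid rectangle* is a product of two grid intervals. For each rectangle $B$ we fix a grid rectangle $\tilde B\subset B$ such that $B\subset\tilde B^*$, where the star denotes enlargement by three mesh steps on each side.

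Let $\mathcal G$ be the set of grid rectangles with $\kappa\ge L^{-10}$. At a given pair of levels, a point lies in at most $CN^4$ grid rectangles or their enlargements. Each dyadic range of $\kappa$ in $\mathcal G$ involves $O(L)$ pairs of levels. Hence:

- At most $mL^{1+C\eta}/x$ members of $\mathcal G$ have $\kappa\ge x$.
- A point lies in at most $L^{2+C\eta}$ members of $\mathcal G$, and in at most $L^{1+C\eta}$ members with $\kappa\le L^5$.

In particular, $\mathcal B=\{B\in\mathcal G:K(B)\ge K_0/2\}$ has at most $mL^{1+C\eta}$ members.

Let $C_0$ be a large absolute constant. Call a rectangle $B$ *regular* if
$$\tfrac12\kappa(B)-C_0\ell\le K(B)\le2\kappa(B)+C_0\ell,\qquad K(B\setminus\tilde B)\le\eta^{-2}+\kappa(B)/\sqrt N,$$
and if $K(B)\le1$ in case $\kappa(B)\le2L^{-10}$.

**LEMMA 1** (Irregular rectangles). *W.h.p. all irregular rectangles lie in a set $\Omega$, determined by the design, with $|\Omega|\le1/L$ and $K(\Omega)\le m/L$.*

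PROOF. Let $\Omega$ be the union of the sets $A^*$ over the grid rectangles $A$ that satisfy one of the following:

- $K(A)<\kappa(A^*)/2-C_0\ell$ or $K(A^*)>2\kappa(A)+C_0\ell$;
- $K(A^*\setminus A)>\eta^{-2}+\kappa(A)/\sqrt N$;
- $\kappa(A)\le2L^{-10}$ and $K(A^*)\ge2$.

Fix a point $x$, either deterministic or equal to a sample point on which we condition. Since $\kappa(A^*\setminus A)\le C\kappa(A)/N$, Chernoff bounds give probability at most $L^{-5}$ for each $A$ with $\kappa(A)>2L^{-10}$. For a smaller $A$, the set $A^*$ must contain a sample point other than $x$. These probabilities sum to at most $L^{-9+C\eta}$ over the smaller $A$ with $x\in A^*$. Thus $P(x\in\Omega)\le L^{-2}$, and Markov's inequality finishes the proof. □

A regular rectangle is *small* if $K(B)<K_0$ and *ordinary* otherwise. For ordinary $B$ we have $\tilde B\in\mathcal B$, $\kappa(B)\le C(\log\ell)^2K(B)$ and $K(B\setminus\tilde B)\le\ell^{-4/5}K(B)$. Since $B\setminus\tilde B$ is a union of at most four disjoint rectangles,
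$$|\langle v,\varphi_B-\varphi_{\tilde B}\rangle|\le\eta\,\lambda(v)\qquad\text{for all }v. \tag{2.1}$$

We next show that, for every $v$ at once, the values in small grid rectangles behave like random samples from much longer ones. Define $n_0$ by $L^{20}\le m2^{-n_0}<2L^{20}$. A *block* is a set $R=I\times J$, where $J$ is a grid interval of level $j\le n_0$ and $I$ is dyadic of length $2^{j-n_0}$. There are at most $mL^{-18}$ blocks, and $\sum_RK(R)\le mL^{1+C\eta}$. W.h.p. all blocks satisfy $\kappa(R)/2\le K(R)\le2\kappa(R)$.

A member $B$ of $\mathcal G$ is *interior* if $\kappa(B)\le L^5$ and $B$ lies in a block $R(B)$ with the same second side. At most $mL^{C\eta}$ members of $\mathcal B$ are not interior. Indeed, at most $m$ have $\kappa>L^5$. Among the others, those with $j>n_0$ involve $O(\ell^2)$ pairs of levels, and at most $L^{C\eta}$ with the same second side as a given block cross its right edge.

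Given $v$, the *content* of a set is the multiset of the $v_i$ at its sample points. Let $\pi_R$ be the empirical distribution of the content of $R$. In the *Poisson model*, the content of an interior $B$ consists of a Poisson number of independent draws from $\pi_R$, with mean number $K(R)|B|/|R|$, where $R=R(B)$.

A *rule* assigns to each interior $B$ a property of its content, which may depend on the content of $R(B)$. Let $p_B$ be the probability of this property in the Poisson model, and let $Z$ be the number of $B$ that actually have it. A *lattice vector* is a member of $[-1,1]^m$ whose coordinates are multiples of $1/\lceil L^4\rceil$.

**LEMMA 2** (Uniform sampling). *Fix at most $L$ rules. W.h.p., for each rule and every lattice vector,*
$$Z\le2\sum_Bp_B+mL^{C\eta},\qquad \sum_Bp_B\le2Z+mL^{C\eta}.$$

PROOF. Fix the vector and the rule. The levels $(i,j)$ of an interior rectangle satisfy $i+j\le n_0+D_0$ for an integer $D_0=O(\ell)$. Classify the rectangles by $j$ modulo $D_0$, by $i+j$, by their side lengths in mesh steps, and by their left endpoints in mesh steps modulo $2N$. There are at most $L^{C\eta}$ classes. Within a class, rectangles with the same $j$ are disjoint, and their blocks are equal or disjoint. Let $Z_j$ and $P_j$ be their contributions to $Z$ and $\sum p_B$.

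Let $\mathcal F_j$ be generated by all the second coordinates and by the first $n_0-j$ binary digits of all the first coordinates. The contents of the blocks of level $j$ are $\mathcal F_j$-measurable, and $Z_j$ is $\mathcal F_{j-D_0}$-measurable. Given $\mathcal F_j$, the first coordinates are independent and uniform on their dyadic intervals.

Replace the number of points of each value in each block by an independent Poisson variable with the same mean. The rectangles then have independent contents that follow the Poisson model. Each Poisson variable equals its mean with probability at least $1/(3\sqrt m)$, and conditioning on these events restores the true law. If there are $b_j$ blocks of level $j$, it follows that both
$$E\{e^{Z_j-2P_j}\mid\mathcal F_j\}\quad\text{and}\quad E\{e^{P_j/2-Z_j}\mid\mathcal F_j\}$$
are at most $(3\sqrt m)^{3L^4b_j}$. The product of these bounds over $j$ is at most $e^m$.

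Condition successively and apply Markov's inequality. Each of $\sum(Z_j-2P_j)$ and $\sum(P_j/2-Z_j)$ exceeds $m+m\ell^2$ with probability at most $e^{-m\ell^2}$. There are only $e^{Cm\ell}$ lattice vectors. Take a union bound and sum over the classes. □

For a distribution $\pi$ on $[-1,1]$, let $\psi(s)=\log\int e^{s\xi}\,d\pi(\xi)$. Draw from $\pi$ a sample of Poisson size $n$ with mean $x$, and let $S$ be its sum. Write
$$q(x)=P\{1\le n\le L^6,\ |S|>(1+\eta)\sqrt n\}.$$

**LEMMA 3** (One tail level controls the others). *Let $1\le k\le L^2$ and $\eta\ell\le b\le\ell$. Suppose that every interval $[x_0,(1+\eta)x_0]$ with $1\le x_0\le k\ell^4$ contains an $x$ with $q(x)\le e^{-b}$. Then*
$$\psi(s)\le(1+C\eta)\frac{s^2}{4b}+\frac{2|s|}{\ell^2\sqrt k}\qquad\text{for }|s|\le\ell^{3/5}.$$

PROOF. Let $\pi_s$ be the exponential tilt of $\pi$, with mean $a=\psi'(s)$. Convexity gives $\psi(s)\le sa$. By symmetry, we may therefore assume that $s>0$ and $a>2/(\ell^2\sqrt k)$.

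The second moment of $\pi_s$ is at most $2\eta^4$. Otherwise $\pi$ gives mass at least $\eta^4e^{-2s}/2$ to one of $(\eta^2,1]$ and $[-1,-\eta^2)$. Take $x_0=\lceil4\eta^{-4}\rceil$. A sample of exactly $x_0$ points from that interval has $|S|\ge2\sqrt n$. Its probability is at least $\exp(-C\eta^{-4}\ell^{3/5})>e^{-b}$, a contradiction.

Now take $x_0=(1+10\eta)/a^2$, which lies in $[\eta^{-4}/2,k\ell^4]$, and the corresponding $x$. If the draws come from $\pi_s$, Chebyshev's inequality shows that
$$|n-x|\le\eta x\quad\text{and}\quad|S-na|\le\eta na$$
with probability at least $1/2$. On this event $S>(1+\eta)\sqrt n$ and $n\le(1+13\eta)/a^2$. The likelihood ratio of $\pi$ to $\pi_s$ is $e^{-sS+n\psi(s)}$, so
$$b\le\log2+(1+13\eta)\{(1+\eta)sa-\psi(s)\}/a^2 .$$
Hence $\psi(s)\le(1+\eta)sa-(1-C\eta)ba^2$. Maximize the right side over $a$. □

**PROPOSITION 1** (A-span and correlation profile). *W.h.p., every $v\in\mathbb R^m$ with $\lambda(v)\le1$ satisfies*
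$$\|v\|^2\le(1+C\eta)\frac m{2\ell}, \tag{2.2}$$
$$\sum_{B\in\mathcal B}L^{\langle v,\varphi_B\rangle^2}\le mL^{1+C\eta}. \tag{2.3}$$

PROOF. Round $v$ to a lattice vector. This changes $\langle v,\varphi_B\rangle$ by at most $1/L$ when $K(B)\le L^6$. The rule given by the event in $q$ therefore has $Z=0$. Let $P_R$ be the sum of its $p_B$ over $R(B)=R$. Lemma 2 gives $\sum_RP_R\le mL^{C\eta}$.

For $1\le x_0\le L^3$, each block contains at least $K(R)/(4x_0)$ interior rectangles with a common Poisson mean in $[x_0,(1+\eta)x_0]$. For a given $k\in[1,L^2]$, define
$$e^{-b_R}=\max\{4k\ell^4P_R/K(R),\,1/L\}.$$
Then Lemma 3 applies to $\pi_R$ whenever $b_R\ge\eta\ell$, and
$$\sum_RK(R)e^{-b_R}\le k\,mL^{C\eta}. \tag{2.4}$$

For (2.2), take $k=1$. The blocks with dyadic second side form at least $L$ different partitions of the square. By (2.4), in one of these partitions all but $mL^{-\eta}$ sample points lie in blocks with $b_R\ge(1-C\eta)\ell$. For such a block, Lemma 3 with $s=\pm1$ gives
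$$\int\xi^2\,d\pi_R\le2\int(\cosh\xi-1)\,d\pi_R\le(1+C\eta)/(2\ell).$$
The other points have $v_i^2\le1$. This proves (2.2).

For (2.3), let $K_0/2\le k\le L^2$, $k\le n<2k$ and $0\le\theta\le1$. Apply Chernoff's bound with $s=2b_R\theta/\sqrt n$. The sum of $n$ draws from $\pi_R$ has modulus at least $\theta\sqrt n$ with probability at most $L^{C\eta}e^{-\theta^2b_R}$. This bound is trivial if $b_R<\eta\ell$.

In the Poisson model, the expected number of interior rectangles of $R$ with at least $k$ points is at most $L^{C\eta}K(R)/k$. For the rule "$k\le n<2k$ and $|S|\ge\theta\sqrt n$," Hölder's inequality and (2.4) thus give
$$\sum_Bp_B\le L^{C\eta}\sum_R\frac{K(R)}ke^{-\theta^2b_R}\le mL^{1-\theta^2+C\eta}.$$
Lemma 2 gives the same bound for $Z$. Sum over dyadic ranges of $n$ and over $\theta\in\eta\mathbb Z\cap[0,1]$. The remaining members of $\mathcal B$ are not interior or have $K>L^2$. There are at most $mL^{C\eta}$ of them, and each contributes at most $L$. □

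We finally introduce the centered rectangles. Put
$$\gamma=\nu^2/20,\qquad \delta=(\log\ell)^{-3},\qquad \rho=(\log\ell)^{-9},$$
and define $n_1$ by $L^{2\gamma}\le m2^{-n_1}<2L^{2\gamma}$. A *cell* is defined like a block, except that its first side has length $2^{j-n_1}$. A grid rectangle $B$ is *local* if $1\le\kappa(B)\le L^\gamma$ and it lies in a cell $B^+$ with the same second side. For local $B$, set
$$h_B=1_B-\frac{|B|}{|B^+|}1_{B^+}.$$

Let $D=\lceil\log_2(4N^2m)\rceil-n_1$, so that $2^D\le L^{2\gamma+C\eta}$. The function $h_B$ depends on the first coordinate only through its first $n_1-j+D$ digits. There are at most $mL^{1-2\gamma+C\eta}$ cells, and each is the cell of at most $L^{2\gamma+C\eta}$ local rectangles.

Two local rectangles, possibly equal, are *neighbors* if their cells intersect and the levels of their second sides differ by less than $D$. A cell meets at most $CDN^22^D$ cells at such levels. Hence a local rectangle has at most $L^{4\gamma+C\eta}\le L^{\nu^2/4}$ neighbors.

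A member $B$ of $\mathcal B$ is *moderate* if it is local, $B^+$ is regular, and $|K(B)/\kappa(B)-1|\le\delta$. A moderate $B$ is *biased* for $g\in\{-1,0,1\}^m$ if $|\langle g,h_B\rangle|>\delta\sqrt{\ell\kappa(B)}$.

**LEMMA 4** (Two short lists). *W.h.p. at most $mL^{1-\rho}$ members of $\mathcal B$ are not moderate, and for every $g$ at most $mL^{1-\rho}$ are biased for $g$.*

PROOF. At most $mL^{1-\gamma+C\eta}$ members are not interior, have $\kappa>L^\gamma$, or cross the edge of a cell with the same second side. A local member with an irregular cell contains a sample point of $\Omega$, so there are at most $mL^{C\eta}$ of these. For $B\in\mathcal G$, binomial tail bounds give
$$P\{K(B)\ge K_0/2,\ |K(B)/\kappa(B)-1|>\delta\}\le C\min\{\kappa(B),1\}e^{-c\delta^2K_0}.$$
The sum over $\mathcal G$ is at most $mL^{1+C\eta}e^{-c\delta^2K_0}$. Markov's inequality proves the first claim.

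If $B$ is biased, then $A=B$ or $A=B^+$ satisfies
$$\Big|\langle g,1_A\rangle-\frac{|A|}{|R|}\langle g,1_R\rangle\Big|>\frac\delta2\sqrt{\ell\kappa(A)},\qquad R=R(B).$$
Here $\kappa(A)\ge K_0/4\ge\delta^2\ell$. By Bernstein's inequality, the probability in the Poisson model is at most $2L^{-c\delta^2}$. Apply Lemma 2 to the local rectangles with $\kappa\ge K_0/4$, and separately to the cells. The number of biased rectangles is at most $mL^{1-c\delta^2+C\eta}+mL^{2\gamma+C\eta}$. □

## 3. Boosting rectangles.

The responses are $Y_i=\mu(X_i)+\sigma\varepsilon_i$, where $\sigma>0$ and the $\varepsilon_i$ are independent standard normal variables, independent of the design. Let $\mu_p$ be the average of $\mu$ over the dyadic squares of side $2^{-p}$. We assume that
$$\mu\text{ is bounded}\quad\text{and}\quad\int(\mu-\mu_p)^2=O(1/\log p). \tag{3.1}$$
This holds for Hölder functions of any positive order and for bounded functions of bounded variation.

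*Algorithm LSBoost.Reg with shrinkage $\nu$.*

1. Set $F_0=0$, and write $r_t=Y-F_t$ for the vector of residuals.
2. For $t=1,2,\ldots$:
   - (a) Choose a rectangle $B_t$ that maximizes $|\langle r_{t-1},\varphi_B\rangle|$.
   - (b) Set $F_t=F_{t-1}+\alpha_t1_{B_t}$, where $\alpha_t$ is $\nu$ times the mean residual in $B_t$.

For $\nu=1$ this is the algorithm of Jiang (2002) with exact optimization. Ties, including the placement of edges between sample points, may be broken in any measurable way. Since $\operatorname{asp}\ge1/m$, the functions $F_t$ converge uniformly to an interpolant $F_\infty$.

In the proofs we take $\sigma=1$. We work on the events of Section 2 and on the event $|\|\varepsilon\|^2-m|\le m^{2/3}$. Write $\lambda_t=\lambda(r_{t-1})$, so that $r_t=r_{t-1}-\nu\lambda_t\varphi_t$ with $\varphi_t=\pm\varphi_{B_t}$.

Suppose that consecutive steps take the residual from $r$ to $r'$. Put $\Delta=r-r'$ and $E=\|r\|^2-\|r'\|^2$. Summing over these steps gives
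$$\langle r+r',\Delta\rangle=E=\nu(2-\nu)\sum\lambda_t^2,\qquad \langle r,\Delta\rangle\le\nu\lambda(r)\sum\lambda_t. \tag{3.2}$$
By (2.2) and the one-step case of (3.2), $\lambda_t\le C\sqrt{m/\ell}\,(\|r_{t-1}\|-\|r_t\|)$. Hence
$$\sum_{t>\tau}\lambda_t\le C\sqrt{m/\ell}\;\|r_\tau\|\qquad\text{for every }\tau. \tag{3.3}$$

Let $k_*=\lceil2\eta^{-1}\log\ell\rceil$. For $|j|\le k_*$, define
$$d_j=e^{-2j\eta},\qquad \Lambda_j=\sqrt{2\ell d_j},\qquad \tau_j=\min\{t:\lambda(r_t)\le\Lambda_j\}.$$
*Stage $j$* consists of the steps in $(\tau_{j-1},\tau_j]$, with $\tau_{-k_*-1}=0$. These steps have $\lambda_t>\Lambda_j$. By (2.2) and (3.2), each stage has at most $Cm/\ell$ steps, and the first has at most $Cm/\ell^5$. The *main run* is $(\tau_0,\tau_{k_*}]$.

**LEMMA 5** (The signal is fitted first). *W.h.p., $\|r_{\tau_j}\|^2\le(1+C\eta)\,m\min(1,d_j)$ for all $|j|\le k_*$.*

PROOF. By (2.2) and monotonicity, it suffices to show that $\|r_T\|^2\le(1+\eta)m$ for $T=\tau_{-k_*}$. Suppose not.

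Let $f=\mu_p$ with $2^p$ of order $m^{1/10}$. By (3.1), w.h.p. $\|Y-f\|^2\le(1+\eta/4)m$. On the sample, $f$ is a combination of the $\varphi_B$ with total absolute coefficient at most $b_0=Cm^{3/5}$. Put $b_t=b_0+\nu\sum_{i\le t}\lambda_i$. For $t\le T$,
$$\lambda(r_t)b_t\ge\langle r_t,f-F_t\rangle=\|r_t\|^2-\langle r_t,Y-f\rangle\ge c\eta m.$$
Thus
$$Cm\ge\sum_{t\le T}\lambda_t^2\ge c\eta m\sum_{t\le T}\lambda_t/b_{t-1}\ge c\eta m\log(b_T/b_0).$$
It follows that $b_T\le m^{2/3}$ and $\lambda(r_T)\ge c\eta m^{1/3}$, which contradicts the definition of $T$. □

A *code* is a countable set with lengths satisfying $\sum e^{-\operatorname{len}}\le1$. Lengths add when objects are coded in succession, even if each code depends on the objects already coded.

Suppose that items have prices $c(B)\ge0$ with $\sum e^{-c(B)}\le m/\ell$. Then sets $S$ of items can be coded with length $\sum_{B\in S}c(B)+m/\ell$, because $\prod(1+e^{-c(B)})\le e^{m/\ell}$. In particular, for $x\ge0$, an item from a list of size at most $mL^x$ can be priced at $x\ell+\log\ell$.

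The next lemma, proved in the Appendix, says that only the grid rectangles are expensive to describe.

**LEMMA 6** (Describing an increment). *Consider at most $Cm/\ell$ consecutive steps, of which $n_s$ use small rectangles. Let $S$ be the set of the $\tilde B_t$ for the steps that use ordinary rectangles. In a code depending only on the design and on $S$, some vector within $\ell^{-50}\sqrt m$ of $\Delta$ has length at most*
$$Cn_s\ell/\log\ell+m\ell^{-4/5}.$$
*Given also an index set $A$, the same holds for the restriction of $\Delta$ to the complement of $A$, after deleting from $S$ the rectangles whose sample points all lie in $A$.*

Call a step of the main run *moderate* if $B_t$ is ordinary and $\tilde B_t$ is moderate. Such a step is *crowded* if $\tilde B_t$ is a neighbor of $\tilde B_{t'}$ for a later moderate step $t'$. Put $\omega=\sqrt\eta$.

**PROPOSITION 2** (The residual is incompressible). *Fix at most $m$ codes for vectors, determined by the design. W.h.p. the following hold for $0\le k\le k_*$.*

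(i) $|\|r_{\tau_k}\|^2/(md_k)-1|\le3\sqrt\omega$.

(ii) *At most $C\omega m/\ell$ steps are crowded.*

(iii) *Every vector $w$ in each code satisfies*
$$\|r_{\tau_k}\|^2-\|r_{\tau_k}-w\|^2\le2d_k\{\operatorname{len}(w)+\omega m\}.$$

PROOF. *The backward code.* Give each crowded step a parent, namely a later moderate step with a neighboring rectangle. This defines a forest. At least half of the crowded steps have depths of the same parity. Call these steps *derived*, and note that their parents are not derived. We use this designation only when $k=k_*$. For smaller $k$, no step is derived. Let $n_*$ be the number of derived steps.

A message specifies $w$ and then approximations $\hat\Delta_k,\hat\Delta_{k-1},\ldots,\hat\Delta_{-k_*}$ to the increments of the stages, in this order. Its length may depend on a vector $z\in\mathbb R^m$, but the vectors that it specifies do not. On reaching stage $j$, form
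$$\hat r_j=z+w+\sum_{j<i\le k}\hat\Delta_i,$$
and let $v_j$ be the Euclidean projection of $\hat r_j$ on the convex set $\{\lambda\le\Lambda_j\}$. The stage is coded in three parts.

1. Code the $\tilde B_t$ of the ordinary steps that are not derived, with prices $(1-\langle v_j,\varphi_B\rangle^2/\Lambda_j^2+C\eta)\ell$. These prices are admissible for every $z$ by (2.3).
2. Code the $\tilde B_t$ of the derived steps from the list of neighbors of the local rectangles already given in part 1, at this stage or at later stages. For the actual path the list has at most $mL^{\nu^2/4}$ members, so the price is at most $\nu^2\ell/3$.
3. Code $\hat\Delta_j$ by Lemma 6.

*Length of the true message.* Take $z=Y-w-\sum_{j\le k}\hat\Delta_j$. Then $\hat r_j$, and therefore $v_j$, is within $\ell^{-49}\sqrt m$ of $r_{\tau_j}$. The first stage costs $O(m\ell^{-4/5})$. In any other stage $j$, put
$$\theta_t=\langle v_j,\varphi_t\rangle/\Lambda_j\in[-1,1],\qquad u_t=\lambda_t/\Lambda_j>1.$$
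Let
$$\chi(\theta)=1+(1-\nu)^2-2(1-\nu)\theta$$
be the tangent to $1-\theta^2$ at $1-\nu$. On $[-1,1]$ we have $\chi(\theta)\ge\max(1-\theta^2,\nu^2)$. By (2.1) and Lemma 6, every step therefore costs at most $\{\chi(\theta_t)+C\eta\}\ell$, and a derived step costs at least $\nu^2\ell/2$ less than this.

The stage starts from a residual with $\lambda(r)\le e^\eta\Lambda_j$. Hence (3.2) gives $\langle r',\Delta\rangle\ge\nu(2-\nu-e^\eta)\sum\lambda_t^2$, and so
$$\sum u_t\theta_t\ge(1-\nu-2\eta)\sum u_t^2-m\ell^{-40}.$$
It follows that
$$\sum\chi(\theta_t)\le\sum u_t\chi(\theta_t)\le\{\nu(2-\nu)+4\eta\}\sum u_t^2+2m\ell^{-40}.$$
Write $e_j=\|r_{\tau_j}\|^2/m$. By (3.2), the cost of the stage is at most
$$(1+C\eta)\frac{m(e_{j-1}-e_j)}{2d_j}+Cm\ell^{-4/5},$$
less the saving on its derived steps. Summation by parts and Lemma 5 give
$$\sum_{-k_*<j\le k}\frac{e_{j-1}-e_j}{d_j}\le1+\log\frac1{d_k}-\frac{e_k}{d_k}+C\eta\log\ell .$$
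The length of the true message is thus at most
$$\operatorname{len}(w)+\frac m2\Big(1+\log\frac1{d_k}-\frac{e_k}{d_k}\Big)-\frac{\nu^2\ell n_*}2+Cm\eta\log\ell. \tag{3.4}$$

*No message is much shorter.* Let $p_d$ be the $N(0,dI)$ density. For $y\in\mathbb R^m$, let $Q(y)$ be the sum over all messages of $e^{-\operatorname{len}}p_d(z)$, where $z=y-w-\sum\hat\Delta_j$ and the length is computed with this $z$. For each message, $y\mapsto z$ is a translation. For each $z$, the lengths form a code. Hence $\int_{\mathbb R^m}Q\le1$.

Given the design, Markov's inequality shows that $Q(Y)$ is at most $e^{\sqrt m}$ times the true density at $Y$, except with probability $e^{-\sqrt m}$. Outside this event every message satisfies
$$\operatorname{len}+\frac m2\log d+\frac{\|z\|^2}{2d}\ge\frac m2-m^{2/3}.$$
Take a union bound over $k$, over the codes together with the trivial code $\{0\}$, and over $d\in\{d_k,(1-\sqrt\omega)d_k\}$. With (3.4) we obtain
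$$\operatorname{len}(w)+\frac m2\log\frac d{d_k}+\frac{\|z\|^2}{2d}-\frac{\|r_{\tau_k}\|^2}{2d_k}\ge\frac{\nu^2\ell n_*}2-\frac{\omega m}2 .$$
Here $z$ is within $\ell^{-49}\sqrt m$ of $r_{\tau_k}-w$, and $d_k\ge\ell^{-5}$.

The choice $d=d_k$ gives (iii), which is trivial unless $\|r_{\tau_k}-w\|\le\|r_{\tau_k}\|$. Taking also $w=0$ and $k=k_*$ gives (ii). Taking $w=0$ and $d=(1-\sqrt\omega)d_k$ gives $e_k/d_k\ge1-3\sqrt\omega$. Lemma 5 supplies the other half of (i). □

From now on, *few* means at most $m\ell^{-1-c}$, for some constant $c>0$.

**PROPOSITION 3** (Most steps are typical). *Let $\mathfrak L$ be a collection, determined by the design, of at most $\exp(m\ell^{-c})$ lists, each with at most $mL^{1-\rho}$ members of $\mathcal B$. Let $\xi>0$. W.h.p. the following hold.*

(i) *There are few steps up to $\tau_0$, and uniformly in $0\le k\le k_*$,*
$$\tau_k=\frac{m\{\log(1/d_k)+o(1)\}}{2\nu(2-\nu)\ell}.$$

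(ii) *For every list in $\mathfrak L$, few steps of the main run have $B_t$ not ordinary or $\tilde B_t$ in the list.*

(iii) *Few steps of the main run have $\lambda_t>2\Lambda_0$. Any few steps of the main run have $\sum\lambda_t^2=o(m)$.*

(iv) *There is a constant $q=q(\xi)>0$ with the following property. For every index set $A$ of size at most $qm$, the ordinary steps of the main run for which all sample points of $\tilde B_t$ lie in $A$ have $\sum\lambda_t^2\le\xi m$.*

PROOF. Let $\sqrt\omega\le\beta\le1/2$. Consider a window $(\tau_k,\tau_{k'}]$ of the main run with $(k'-k)\eta\le\beta$. Let $n$ be its number of steps, $r=r_{\tau_k}$, and $u_t=\lambda_t/\Lambda_{k'}>1$. Proposition 2(i) gives $n\le\sum u_t^2\le C\beta m/\ell$. Since $\|\Delta\|^2=2\langle r,\Delta\rangle-E$, (3.2) gives
$$\|r\|^2-\|r-\Delta/\nu\|^2=\frac{E-2(1-\nu)\langle r,\Delta\rangle}{\nu^2}\ge(1-C\beta)\sum\lambda_t^2. \tag{3.5}$$

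Let $n'$ count the steps of the window described in (ii). Code $\Delta/\nu$ by naming the list, then the rectangles in it, then the other rectangles from $\mathcal B$, and finally using Lemma 6. The length is at most $\log|\mathfrak L|+\ell n-\rho\ell n'+C\beta^2m$. Proposition 2(iii) and (3.5) yield
$$\sum(u_t^2-1)+\rho n'\le C(\beta^2m+\log|\mathfrak L|)/\ell. \tag{3.6}$$

The main run is covered by $C\beta^{-1}\log\ell$ windows. Choosing $\beta^2=\max(\omega,\ell^{-c})$ proves (ii).

Next use only the empty list, with $\beta=\omega^{1/4}$. The sum of $u_t^2-1$ over all the windows is then at most $m\ell^{-1-c}$, which proves (iii). By (3.2), (3.6) and Proposition 2(i), each window has
$$n=\frac{m\{\log(d_k/d_{k'})+O(\beta^2)\}}{2\nu(2-\nu)\ell}.$$
Between the end of the first stage and $\tau_0$, the residual sum of squares falls by at most $C\sqrt\omega\,m$. Thus $\tau_0\le C\sqrt\omega\,m/\ell$, and (i) follows.

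For (iv), fix $\beta$ and let $q=\beta^3$. Let $n''$ count the steps of a window described in (iv). Name $A$, and specify $\Delta/\nu$ on $A$ to within $\beta^2\sqrt{md_k}$. This costs at most $C\beta^2m$. Off $A$, use the last part of Lemma 6, in which those $n''$ steps are free. As before,
$$\sum(u_t^2-1)+n''\le C\beta^2m/\ell .$$
These steps therefore have $\sum\lambda_t^2\le C\beta^2md_k$. Summing over consecutive windows of maximal width gives $C\beta m$. Choose $\beta$ small. □

**THEOREM 1** (A-span and training error). *In probability,*
$$\frac{m\operatorname{asp}}{2\log\log m}\to1 .$$
*Moreover, suppose that (3.1) holds and that $t_m\in\mathbb N\cup\{\infty\}$ satisfies*
$$2\nu(2-\nu)\,t_m\,\frac{\log\log m}m\to s\in(0,\infty]. \tag{3.7}$$
*Then $\|r_{t_m}\|^2/m\to\sigma^2e^{-s}$ in probability.*

PROOF. The lower bound on the span is (2.2). For the upper bound, take $v=r_{\tau_0}$ and use Proposition 2(i). The second claim follows from Propositions 2(i) and 3(i), since $\|r_t\|$ is nonincreasing. □

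REMARK 1. The angular span guarantees a rate of training error reduction for the worst possible responses. Theorem 1 shows that, once the signal has been fitted, Gaussian noise is fitted at asymptotically this same rate.

## 4. Overfitting behavior with continuous predictors.

Let $[x]_M=\max\{-M,\min(x,M)\}$. Given the data, the prediction error of the truncated fit at an independent new observation is
$$\operatorname{PE}_t(M)=\sigma^2+\int([F_t]_M-\mu)^2 .$$

**THEOREM 2** (Prediction error). *Assume (3.1) and (3.7), and put*
$$\Pi=\sigma^2+\frac\nu{2-\nu}\,\sigma^2(1-e^{-s}).$$

(a) *For every finite $M\ge\sup|\mu|$, $\operatorname{PE}_{t_m}(M)\le\Pi+o_P(1)$.*

(b) *For every $\xi>0$ there is a constant $M_0$ such that, w.h.p., $\operatorname{PE}_{t_m}(M)\ge\Pi-\xi$ for all $M\in[M_0,\infty]$.*

*In particular, for boosting forever ($t_m=\infty$) the limit is $\Pi=2\sigma^2/(2-\nu)$.*

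The proof splits $F_t$ into an orthogonal sum and a remainder that converges to the signal.

**LEMMA 7** (Orthogonality). *For a finite family of local rectangles, no two of which are neighbors, put*
$$f=\sum a_Bh_B,\qquad Q_f=\sum a_B^2\frac{|B|}{|B^+|}1_{B^+}.$$
*The terms of $f$ are orthogonal in $L_2$, and $\int\cosh(bf)e^{-b^2Q_f}\le1$ whenever $0\le b\max|a_B|\le1$. Both statements remain true if the $a_B$ depend on the second coordinate.*

PROOF. Fix the second coordinate. The first sides of the relevant cells are dyadic intervals, so they are disjoint or nested. If they are nested, their levels differ by at least $D$. The terms of $f$ and $Q_f$ that belong to the longer interval are then constant on the shorter one. Each $h_B$ has mean zero on its own interval, which gives orthogonality.

Since $e^x\le1+x+x^2$ for $|x|\le1$, the mean of $e^{\pm ba_Bh_B}$ on that interval is at most $\exp(b^2a_B^2|B|/|B^+|)$. Integrate out the terms from the shortest interval to the longest. □

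Call a step *good* if it is moderate, is not crowded, and has $\lambda_t\le2\Lambda_0$. By Lemma 4 and Propositions 2 and 3, only few steps up to $\tau_{k_*}$ are not good. No two good steps have neighboring rectangles.

For a good step, let $a_t$ be $\alpha_t$ with its modulus rounded down to an integer power of $1+\eta$. Then $L^{-1}\le|a_t|\le C\log\ell$, so $a_t$ lies in a fixed set of at most $\ell^2$ values. Uniformly over the good steps,
$$a_t^2\,\kappa(\tilde B_t)=\{1+o(1)\}\nu^2\lambda_t^2. \tag{4.1}$$
Define
$$G_t=\sum_{i\le t,\ i\text{ good}}a_ih_{\tilde B_i},\qquad W_t=F_t-G_t .$$
Lemma 7, (4.1), (3.2) and Propositions 2(i) and 3(iii) give, uniformly in $\tau_0\le t\le\infty$,
$$\int G_t^2=\frac\nu{2-\nu}\Big(1-\frac{\|r_t\|^2}m\Big)+o(1). \tag{4.2}$$

To control $W_t$ we use the seminorm
$$\|f\|_*=\inf\Big\{\sum_j|c_j|\sqrt{\kappa(A_j)+K(A_j)}+\sum_{X_i\notin\Omega}|e(X_i)|+m\int_{\Omega^c}|e|\Big\}.$$
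The infimum is over all representations $f=\sum_jc_j1_{A_j}+e$ with $A_j\in\mathcal G$. Its properties are collected in Lemma 10 of the Appendix.

**LEMMA 8** (The remainder is the signal). *In probability,*
$$\sup_{\tau_0\le t\le\infty}\int\min(|W_t-\mu|,1)\to0 .$$

PROOF. All bounds below are uniform in $t$.

*The remainder is simple.* Up to $\tau_{k_*}$, few steps use small rectangles, and each such rectangle has $\kappa+K\le C\ell$. Their union therefore has area and sample proportion at most $\ell^{-c}$. Delete these steps from $W_t$. What remains has seminorm at most $m\ell^{-1/2-c}$, by Lemma 10 and the following three bounds.

- The other steps up to $\tau_{k_*}$ that are not good contribute at most $C\log\ell\sum\lambda_i$. They are few and $\sum\lambda_i^2\le Cm$, so the Cauchy–Schwarz inequality applies.
- The steps after $\tau_{k_*}$ contribute at most $C\ell\sum\lambda_i\le Cm\ell^{-3/2}$, by (3.3).
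- A good step contributes $\|\alpha_i1_{B_i}-a_ih_{\tilde B_i}\|_*\le C(\eta+L^{-\gamma/2})\lambda_i$, and (3.3) bounds the sum.

Apply Lemma 10(c) with $n=\lceil m\ell^{-1-c}\rceil$. After decreasing $c$, we obtain a function $f$ from a nonrandom family of size $\exp(m\ell^{-c})$ such that $\min(|W_t-f|,1)$ has integral and sample mean at most $\ell^{-c}$.

Put $g_i=0$ where $|W_t-f|(X_i)>\ell^{-c/2}$, which happens at most $m\ell^{-c/2}$ times. Put $g_i=\operatorname{sgn}(f-\mu)(X_i)$ elsewhere. After decreasing $c$ again, $g$ belongs to a family of at most $\exp(m\ell^{-c})$ vectors determined by the design. Hoeffding's inequality, with a union bound over $f$, gives
$$\int\min(|W_t-\mu|,1)\le\frac{\langle g,W_t-\mu\rangle}m+o(1)=\frac{\langle g,\varepsilon-r_t-G_t\rangle}m+o(1). \tag{4.3}$$
We show that each of the three inner products is $o(m)$.

*The noise and the residual.* A Gaussian union bound gives $\langle g,\varepsilon\rangle=o(m)$. Proposition 2(iii), applied to $w=\pm\sqrt{d_k}\,g/\log\ell$, gives $\langle g,r_{\tau_k}\rangle=o(m)$. For $\tau_k\le t\le\tau_{k+1}$, (3.2) shows that
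$$\|r_t-r_{\tau_k}\|^2\le C(\|r_{\tau_k}\|^2-\|r_t\|^2)=o(m).$$
After $\tau_{k_*}$ we have $\|r_t\|^2=o(m)$. Thus $\langle g,r_t\rangle=o(m)$.

*The orthogonal sum.* By (4.1) and (3.3), the good steps that are not biased for $g$ contribute at most $C\delta\sqrt\ell\sum\lambda_i\le C\delta m$ to $|\langle g,G_t\rangle|$. By Lemma 4 and Proposition 3(ii), at most $n=m\ell^{-1-c}$ good steps are biased, for a suitably small $c$. Let $f_0$ be their part of $G_t$.

The function $f_0$ belongs to a nonrandom family of at most $e^{Cn\ell}$ sums of the kind in Lemma 7. Take $b=1/(C\log\ell)$. Lemma 7, the independence of the $X_i$, Markov's inequality and a union bound show that, w.h.p., every member of this family satisfies
$$\sum_i\log\cosh\{bf_0(X_i)\}\le b^2\sum_iQ_{f_0}(X_i)+Cn\ell .$$
The cells of good steps are regular, so (4.1) bounds the right side by $Cn\ell$. Jensen's inequality now gives
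$$m^{-1}\sum_i|f_0(X_i)|\le C\ell^{-c/2}\log\ell .$$
Hence $\langle g,G_t\rangle=o(m)$, and (4.3) proves the lemma. □

It remains to show that the energy in (4.2) is not carried by very large values, which truncation would remove.

**LEMMA 9** (Uniform integrability). *For every $\xi\in(0,1)$ there is a constant $C_\xi$ such that, w.h.p., each $G_t$ is a sum $G'+G''$ with $\int G'^4\le C_\xi$ and $\int G''^2\le C\xi$.*

PROOF. Call $a_i^2|\tilde B_i|$ the weight of a good step. The total weight is at most $2$. Let $k$ be the first index with $d_k\le\xi$, and discard the steps after $\tau_k$. Their weight is at most $C\xi$, and at most $C_\xi m/\ell$ steps remain.

There are at most $e^{C_\xi m}$ unions of that many members of $\mathcal G$. A given union of area at most $q'$ contains $qm$ or more sample points with probability at most $2^m(q')^{qm}$. By Proposition 3(iv), we can therefore choose $q'=q'(\xi)>0$ so that, w.h.p.,
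$$\text{remaining steps whose rectangles cover area at most }q'\text{ have weight at most }2\xi. \tag{4.4}$$

The steps with $|a_i|>A$ cover area at most $2/A^2$. Choose $A$ so that this is at most $q'$, and discard them as well. Let $f$ be the sum of the terms that are left.

For each value of the second coordinate, go through the terms from longer to shorter intervals. Keep a term only if the part of $Q_f$ accumulated on its interval, including its own contribution, is at most $A'$. Let $G'$ be the result. Then $Q_{G'}\le A'$, and Lemma 7 gives $\int\cosh(G'/A)\le e^{A'/A^2}$, which bounds $\int G'^4$. By orthogonality,
$$\int(f-G')^2\le\sum_ia_i^2|\tilde B_i|\,\frac{|\tilde B_i^+\cap\{Q_f>A'\}|}{|\tilde B_i^+|}.$$

The terms in which the fraction is at most $\xi$ contribute at most $2\xi$. The rectangles of the other terms lie in the set where the strong maximal function of $1_{\{Q_f>A'\}}$ exceeds $\xi$. This maximal operator, the supremum of averages over rectangles containing a point, is bounded on $L_2$ [Jessen, Marcinkiewicz and Zygmund (1935)]. Since $\int Q_f\le2$, that set has area at most $C/(\xi^2A')$. Choose $A'$ large and apply (4.4). □

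PROOF OF THEOREM 2. W.h.p. $t_m\ge\tau_0$. By (4.2) and Theorem 1, $\int G_{t_m}^2\to\Pi-\sigma^2$ in probability. By Lemma 8, $F_{t_m}-\mu-G_{t_m}$ tends to zero in measure.

For $M\ge\sup|\mu|$ we have $|[F]_M-\mu|\le\min(|F-\mu|,2M)$, which proves (a).

For $M\ge M_0>\sup|\mu|$ we have $|[F]_M-\mu|\ge\min(|F-\mu|,M_0-\sup|\mu|)$. By Lemma 9, truncating $|G_{t_m}|$ at a sufficiently large constant changes its $L_2$ norm by an arbitrarily small amount. This proves (b). □

**COROLLARY 1** (Consistency without stopping). *Under (3.1) there is a sequence $\nu_m\to0$ such that boosting forever with shrinkage $\nu_m$ satisfies $F_\infty(X_i)=Y_i$ for all $i$, while $F_\infty(X)-\mu(X)\to0$ in probability at a new predictor $X$.*

PROOF. Apply Theorem 2(a) with $\nu=1/j$ and $M=\sup|\mu|+1$. There are increasing integers $m_j$ such that, for $m\ge m_j$, the bound $\int\min\{(F_\infty-\mu)^2,1\}\le2\sigma^2/j$ holds with probability at least $1-1/j$. Set $\nu_m=1/j$ for $m_j\le m<m_{j+1}$. □

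REMARK 2. (a) For $\nu=1$, the limiting training and prediction errors add up to $2\sigma^2$ at every $s$. With shrinkage, each unit of training error removed from the noise costs only $\nu/(2-\nu)$ units of prediction error. Shrinkage therefore improves the prediction at equal training error.

(b) Rectangles are preserved by increasing transformations of the coordinates. The results thus extend to two independent predictors with continuous, strictly increasing distribution functions, with (3.1) read on the quantile scale.

(c) For $d>2$, interleaving the binary digits of the last $d-1$ coordinates maps the uniform law on $[0,1)^d$ to that on the square. The preimages of rectangles form a fixed base space for which both theorems hold, and every Hölder signal satisfies the resulting condition (3.1). This base space is not the family of all boxes.

## 5. Conclusions.

With a continuous predictor in the plane, a perfect fit does not determine the amount of overfit. For the base space of rectangles the amount is $\sigma^2\nu/(2-\nu)$. This confirms, for regression, both expectations of Jiang (2002): unmodified boosting run forever does no better than the nearest neighbor rule, and shrinkage helps. In fact, shrinkage alone suffices for consistency.

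The results have several limits. The approximations improve only as $\log\log m$ grows, so they should not be read as numerical forecasts at ordinary sample sizes. The upper bound in Theorem 2 uses truncation, because we have not excluded large values of $F_\infty$ on a set of vanishing area. The coding argument uses Gaussian noise and an exact search for one rectangle at each round. We have not treated all boxes in dimension three or more, trees grown by greedy splits, or AdaBoost.

## APPENDIX

**Some results on approximation by grid rectangles.** Part (c) below is Maurey's sampling argument [Pisier (1981)].

**LEMMA 10** (The seminorm). (a) *If $B$ is ordinary, then $\|1_B-1_{\tilde B}\|_*\le\eta\sqrt{K(B)}$. If also $\kappa(B)>\sqrt N$, the factor $\eta$ can be replaced by $N^{-1/5}$.*

(b) *The seminorm $\|\varphi_B\|_*$ is at most $C\log\ell$ for ordinary $B$, at most $C\ell$ for small $B$, and zero for irregular $B$.*

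(c) *Let $\|f\|_*<A$ and let $n\ge m/\ell^3$ be an integer. Then $f=f_1+f_2+e$, where*
$$\|f_2\|^2+m\int f_2^2\le\frac{4A^2}n,\qquad \sum_{X_i\notin\Omega}|e(X_i)|+m\int_{\Omega^c}|e|\le A .$$
*The function $f_1$ is a combination of at most $n$ indicators from $\mathcal G$. It belongs to a nonrandom family, depending on $A$ and $n$, of size at most $L^{Cn}$.*

PROOF. We first show that every rectangle $B$ satisfies
$$\|1_B\|_*\le C\ell\{1+\sqrt{\kappa(B)}\}. \tag{A.1}$$
If $\kappa=\kappa(B)\le2$, take $e=1_B$. Otherwise split each side into dyadic intervals of relative length at least $1/\kappa$, at most two of each length, and two end pieces of relative length at most $2/\kappa$. This cuts $B$ into $O(\log^2\kappa)$ rectangles.

Put the irregular pieces into $e$ at no cost. Put the regular pieces with expected count at most $2$ into $e$ at cost $C\ell$ each. The other pieces are dyadic and regular, and the square roots of their expected counts sum to at most $C\sqrt\kappa$. This proves (A.1).

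(a) If $\kappa(B)\le\sqrt N$, take $e=1_B-1_{\tilde B}$. The cost is at most $2\eta^{-2}\le\eta\sqrt{K_0}$. Otherwise apply (A.1) to the four pieces of $B\setminus\tilde B$. Their expected counts are at most $C\kappa(B)/N$, while $K(B)\ge\kappa(B)/3$.

(b) For ordinary $B$, use (a) and $\kappa(B)\le C(\log\ell)^2K(B)$. In the other cases take $e=\varphi_B$.

(c) Take a representation of cost less than $A$, and round each $\sqrt{\kappa(A_j)+K(A_j)}$ up to a power of two $w_j$. Then $\sum c_j1_{A_j}$ is a convex combination of zero and the functions $\pm2A1_{A_j}/w_j$. These have norm at most $2A$ in the Hilbert norm given by $\|g\|^2+m\int g^2$. The mean of $n$ independent draws from this combination has expected squared error at most $4A^2/n$. Let $f_1$ be a realization that attains the bound. It is determined by a multiset of size $n$ from a nonrandom set of at most $mL^{14}$ functions, and there are at most $L^{Cn}$ such multisets. □

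PROOF OF LEMMA 6. Replace $1_{B_t}$ by $1_{\tilde B_t}$ in each ordinary step. The resulting sum lies in the span of the indicators of $S$. The rest of $\Delta$ has four parts.

- The irregular steps are supported on $\Omega$.
- The small steps affect at most $K_0n_s$ coordinates.
- Each ordinary step with $\kappa(B_t)\le\sqrt N$ leaves an error on at most $2\eta^{-2}$ coordinates.
- The errors of the other ordinary steps have total seminorm less than $N^{-1/5}m$, by Lemma 10(a) and (3.3).

Apply Lemma 10(c) to the last part with $n=\lceil m/\ell^3\rceil$, and keep the $n$ largest coordinates of $e$ outside $\Omega$. The squared error is at most $CN^{-2/5}\ell^3m$.

Hence $\Delta$ is within $\ell^{-60}\sqrt m$ of a subspace spanned by the indicators of $S$, at most $n$ further indicators from $\mathcal G$, and at most $K_0n_s+m\ell^{-9/10}$ coordinate vectors. Code the further rectangles at price $13\ell$ each and the coordinates at price $\log\ell$ each. Then name a point of an $\ell^{-60}\sqrt m$-net of the ball of radius $\ell\sqrt m$ in this subspace, at a cost of $C\log\ell$ per dimension. Since $\|\Delta\|\le2\|Y\|\le C\sqrt m$, this gives the stated accuracy and length. The argument is unchanged after deleting the coordinates in $A$. □
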